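\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem*{que*}{Question}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\stabS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{A Short Proof of the Stabilization Theorem for Active Multi-port Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bakshi, Sule and Baghini characterized the port compensators that stabilize a linear active multi-port network by an identity between doubly coprime fractions. Their theorem concerns real rational hybrid matrices which are proper and have proper inverses. Stabilization means that the interconnection stays stable under all sufficiently small stable perturbations of the coprime fractions of the given network. This paper gives a short proof of the theorem under the same assumptions. With the compensator fixed, the hybrid matrix of the interconnection is an affine function of one rational matrix $R(s)$, and replacing $R(s)$ by $R(s-\eps)$ is a small perturbation of the network. An unstable pole of $R$ would then run through an interval, while the compensator can conceal poles at only finitely many points. Hence $R$ is stable, and one block row operation gives the identity. The parametrization of the stabilizing compensators follows.
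\end{abstract}

\begin{IEEEkeywords}
Active networks, coprime factorization, dual Youla parameter, port compensation.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{J}{oining} two active networks at their ports can produce an unstable circuit, and the network that is built never agrees exactly with its model. A useful compensator must therefore give a stable interconnection with the nominal network and with every network close to it. Bakshi, Sule and Baghini \cite{bsb} took this requirement as the definition of stabilization for linear time invariant multi-port networks. Their main result \cite[Theorem 3]{bsb} says that it is equivalent to the Bezout identity familiar from feedback theory. The result is the starting point of their $H_\infty$ design method in \cite{bsb2}.

The identity implies stabilization by a small gain estimate. The converse is the substantial part, since an unstable mode of the interconnection may be invisible at the ports. It comes down to the following.

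\begin{que*}\emph{
If a network and a compensator cannot be made to satisfy the Bezout identity, which small perturbation of the network produces an instability at the ports?}
\end{que*}

We answer with an explicit one parameter family of perturbations, and obtain from it a short proof of the whole theorem.

\subsection{Stabilization problem and earlier work}
It is classical that one stable closed loop transfer matrix certifies the stability of a feedback system only under further conditions, such as absence of unstable pole-zero cancellations \cite{ange}. Hidden modes of interconnected multi-ports were studied by Desoer and G\"unde\c{s} \cite{degu}. The theorem of \cite{bsb} imposes no condition on cancellations between the two networks and asks instead for stability over a neighbourhood.

The only earlier proof known to us is the one in \cite{bsb}; the sequel \cite{bsb2} quotes the theorem without proof. That argument follows the unstable zeros of a matrix $\Delta_r$, together with their null vectors, as the network ranges over a neighbourhood. It twice discards a factor of the compensator on the ground that the zeros of this factor are stationary, reaches a contradiction with persistence of coprimeness, and is then repeated for a second matrix $\Delta_l$. It also relies on a fact which is not established there: some perturbation moves the offending zero and keeps it in the closed right half plane. Continuity does not give this. A zero may stay fixed, and a zero on the imaginary axis may move to the left.

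We owe to \cite{bsb} the idea that a fixed compensator cannot cancel a moving singularity. The simplification is to prescribe the motion first and then solve for the network, which takes one matrix product. No null vectors, continuity of zeros or perturbation result for coprimeness are needed. The imaginary axis is not a separate case, and $\Delta_r$ and $\Delta_l$ are handled together.

Both tools used for this are well known. The matrix $R$ below is the dual Youla parameter, in which closed loop maps are affine \cite{hafk,niem}; here it is not assumed to be stable. Translation of the variable $s$ is the usual device for prescribing a degree of stability \cite{anmo}. Our contribution is their combination to prove this theorem.

\subsection{Background on stable functions and translation}
All functions are rational in $s$ with real coefficients, and RHP denotes the closed right half plane. As in \cite{bsb,vids}, $\stabS$ is the ring of proper functions with no RHP pole and $M(\stabS)$ is the set of matrices over $\stabS$. These matrices are called \emph{stable}. The norm $\|F\|$ is the supremum over RHP of the largest singular value of $F(s)$. A square stable matrix is \emph{unimodular} if its inverse is stable, that is, if its determinant vanishes neither in RHP nor at infinity. In particular a stable $F$ with $\|F-I\|<1$ is unimodular.

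For a rational matrix $F$ and a real $\eps>0$ write
\[
F_\eps(s)=F(s-\eps).
\]
Translation respects sums, products and inverses, and does not change values at infinity.

\begin{lem}\label{lem:shift}\emph{
(a) If $F$ is stable, then $F_\eps$ is stable for small $\eps$, and $\|F_\eps-F\|\to0$ as $\eps\to0$.}

\emph{(b) Let $A$, $B$ be square, stable and nonsingular at infinity, and let $R$ be rational. If $AR_\eps B$ is stable for all small $\eps>0$, then $R$ is stable.}
\end{lem}

\begin{proof}
(a) For some $a>0$ the matrix $F$ has no pole in $\operatorname{Re}s\ge-a$. Its derivative is bounded there, say by $K$. So for $\eps\le a$ the matrix $F_\eps$ is stable and $\|F_\eps-F\|\le K\eps$.

(b) The matrix $R_\eps=A^{-1}(AR_\eps B)B^{-1}$ is proper, hence so is $R$. The RHP poles of $R_\eps$ lie in the finite set of poles of $A^{-1}$ and $B^{-1}$. An RHP pole $z$ of $R$ would put $z+\eps$ in this set for every small $\eps>0$, which is impossible.
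\end{proof}

Section II shows the method for a single port. Section III, which does not depend on Section II, proves the multi-port theorem and derives the set of stabilizing compensators. Section IV works out a two port example and Section V concludes.

\section{Stabilization in single port networks}
Let a current source feed two proper admittances $Y=nd^{-1}$ and $Y_c=n_cd_c^{-1}$ in parallel. The fractions are over $\stabS$, the denominators are nonzero at infinity, and
\[
nx+dy=1,\qquad n_cx_c+d_cy_c=1
\]
for some $x,y,x_c,y_c$ in $\stabS$. The case of two impedances in series with a voltage source is the same with $Z$ in place of $Y$.

\begin{problem}[Open circuit stabilization \cite{bsb}]\label{prob:one}
\emph{Determine the $Y_c$ for which $(\tilde n\tilde d^{-1}+Y_c)^{-1}$ exists and is stable for every coprime pair $\tilde n,\tilde d$ in $\stabS$ sufficiently close to $n,d$.}
\end{problem}

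\begin{lem}[{\cite[Lemma 1]{bsb}}]\emph{
$Y_c$ solves Problem \ref{prob:one} iff $\Delta=nd_c+dn_c$ is a unit of $\stabS$.}
\end{lem}

\begin{proof}
We have $(Y+Y_c)^{-1}=dd_c\Delta^{-1}$. Since functions close to a unit are units, sufficiency follows.

For necessity put $\Gamma=y_cd-x_cn$ and $r=\Gamma\Delta^{-1}$. The substitution $(n,d)\mapsto(\Delta,\Gamma)$ is invertible over $\stabS$, with inverse
\begin{equation}\label{eq:scalar}
n=y_c\Delta-n_c\Gamma,\qquad d=x_c\Delta+d_c\Gamma .
\end{equation}
Hence $a\Delta+b\Gamma=1$ for some $a,b$ in $\stabS$, and
\[
(Y+Y_c)^{-1}=x_cd_c+d_c^2\,r .
\]
For small $\eps$ the translated identity $a_\eps\Delta_\eps+b_\eps\Gamma_\eps=1$ shows that $\Delta_\eps,\Gamma_\eps$ are coprime. Inserting them in (\ref{eq:scalar}) gives a coprime pair $\tilde n,\tilde d$, which tends to $n,d$ by Lemma \ref{lem:shift}(a). Its interconnection function $x_cd_c+d_c^2r_\eps$ is therefore stable for small $\eps$. By Lemma \ref{lem:shift}(b) $r$ is stable, and so is $\Delta^{-1}=a+br$.
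\end{proof}

\section{Multi-port stabilization}
We keep the standing assumptions of \cite{bsb}. A network is described by its hybrid matrix $T$, which maps port sources to port responses and is square and proper with a proper inverse. We call such a matrix a \emph{network function}. The network is bounded source bounded response (BSBR) stable when $T$ is in $M(\stabS)$.

A compensator with a network function $T_c$ of the same size is connected in series at the voltage fed ports and in parallel at the current fed ports. The two networks then share their responses and their sources add. So the interconnection has the hybrid matrix
\[
\hat T=(T^{-1}+T_c^{-1})^{-1}.
\]

\subsection{Doubly coprime fractions and neighbourhoods}
A \emph{doubly coprime fractional representation} (DCF) of $T$ is a pair of mutually inverse stable matrices with square blocks,
\begin{equation}\label{eq:V}
V=\mat{N_r&Y_r\\ D_r&-X_r},\qquad V^{-1}=\mat{X_l&Y_l\\ D_l&-N_l},
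\end{equation}
such that $D_r$, $D_l$ are nonsingular at infinity and $T=N_rD_r^{-1}$. The lower left block of $V^{-1}V=I$ then gives $T=D_l^{-1}N_l$. Every proper real rational matrix has a DCF \cite[Section 4.1]{vids}, and this is the only result we take from the literature. For a network function the numerators $N_r$, $N_l$ are also nonsingular at infinity.

The blocks of a DCF of $T_c=N_{cr}D_{cr}^{-1}=D_{cl}^{-1}N_{cl}$ carry the subscript $c$. It is convenient to exchange the block rows of the second matrix in (\ref{eq:V}) and the block columns of the first, and to record this DCF as
\begin{equation}\label{eq:U}
U=\mat{D_{cl}&N_{cl}\\ X_{cl}&-Y_{cl}},\qquad U^{-1}=\mat{Y_{cr}&N_{cr}\\ X_{cr}&-D_{cr}}.
\end{equation}

Given (\ref{eq:V}) and $\delta>0$, the $\delta$-\emph{neighbourhood} of $T$ consists of the network functions $\tilde T$ having a DCF whose fractions $\tilde N_r,\tilde D_r,\tilde N_l,\tilde D_l$ are within $\delta$ in norm of $N_r,D_r,N_l,D_l$.

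\begin{problem}[Multi-port hybrid stabilization \cite{bsb}]\label{prob:multi}
\emph{Determine the network functions $T_c$ for which $(\tilde T^{-1}+T_c^{-1})^{-1}$ exists and is stable for every $\tilde T$ in some neighbourhood of $T$, including $T$ itself. Such a $T_c$ is said to \emph{stabilize} $T$.}
\end{problem}

\subsection{The stabilization theorem}
\begin{thm}[{\cite[Theorem 3]{bsb}}]\label{thm:main}\emph{
Let $T$ and $T_c$ be square real rational matrices of the same size, proper and with proper inverses, and let a DCF (\ref{eq:V}) of $T$ be given. Then $T_c$ stabilizes $T$ in the sense of Problem \ref{prob:multi} iff some DCF of $T_c$ satisfies
\begin{equation}\label{eq:main}
\mat{D_{cl}&N_{cl}\\ D_l&-N_l}\mat{N_r&N_{cr}\\ D_r&-D_{cr}}=\mat{I&0\\0&I}.
\end{equation}}
\end{thm}

\begin{proof}
For any DCF (\ref{eq:U}) of $T_c$ the left side of (\ref{eq:main}) equals $\operatorname{diag}(\Delta_r,\Delta_l)$, where
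\[
\Delta_r=D_{cl}N_r+N_{cl}D_r,\qquad \Delta_l=D_lN_{cr}+N_lD_{cr}.
\]
Since $T^{-1}+T_c^{-1}=N_{cl}^{-1}\Delta_rN_r^{-1}$, the matrix $\hat T$ exists iff $\det\Delta_r\not\equiv0$, and then
\begin{equation}\label{eq:That}
\hat T=N_r\Delta_r^{-1}N_{cl}.
\end{equation}

\emph{Sufficiency.} If (\ref{eq:main}) holds then $\Delta_r=I$. In a small neighbourhood of $T$ the matrix $\tilde\Delta_r=D_{cl}\tilde N_r+N_{cl}\tilde D_r$ satisfies $\|\tilde\Delta_r-I\|<1$. It is thus unimodular, and $\tilde N_r\tilde\Delta_r^{-1}N_{cl}$ is stable.

\emph{Necessity.} Let $T_c$ stabilize $T$ and take any DCF (\ref{eq:U}) of $T_c$. The unimodular matrix $W=UV$ and its inverse have the form
\[
W=\mat{\Delta_r&*\\ \Gamma&*},\qquad W^{-1}=\mat{*&*\\ {*}&\Delta_l}.
\]
Put $R=\Gamma\Delta_r^{-1}$. From $V=U^{-1}W$ we read $N_r=Y_{cr}\Delta_r+N_{cr}\Gamma$, so (\ref{eq:That}) becomes
\begin{equation}\label{eq:affine}
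\hat T=Y_{cr}N_{cl}+N_{cr}RN_{cl}.
\end{equation}

Now keep $U$ fixed and translate $W$, that is, put
\begin{equation}\label{eq:pert}
\tilde V=U^{-1}W_\eps,\qquad \tilde V^{-1}=(W^{-1})_\eps\,U .
\end{equation}
By Lemma \ref{lem:shift}(a) these matrices are stable for small $\eps$ and tend to $V$ and $V^{-1}$. They also agree with $V$ and $V^{-1}$ at infinity. Hence they form a DCF of a network function $\tilde T$, which lies in any prescribed neighbourhood of $T$ once $\eps$ is small. As $U\tilde V=W_\eps$, formula (\ref{eq:affine}) applied to $\tilde T$ reads
\[
(\tilde T^{-1}+T_c^{-1})^{-1}=Y_{cr}N_{cl}+N_{cr}R_\eps N_{cl}.
\]
Thus $N_{cr}R_\eps N_{cl}$ is stable for all small $\eps>0$, and $R$ is stable by Lemma \ref{lem:shift}(b).

Consequently the block triangular matrix and its inverse
\[
\mat{I&0\\-R&I}W=\mat{\Delta_r&*\\0&*},\qquad
W^{-1}\mat{I&0\\R&I}=\mat{*&*\\0&\Delta_l}
\]
are both stable. Their corresponding diagonal blocks are inverse to each other, so $\Delta_r$ and $\Delta_l$ are unimodular. Then $\operatorname{diag}(\Delta_r^{-1},\Delta_l)\,U$ is another DCF of $T_c$. Its fractions are $\Delta_r^{-1}D_{cl}$, $\Delta_r^{-1}N_{cl}$ and $N_{cr}\Delta_l^{-1}$, $D_{cr}\Delta_l^{-1}$, and these satisfy (\ref{eq:main}).
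\end{proof}

\begin{remark}\emph{
Sufficiency used closeness of $\tilde N_r,\tilde D_r$ only, whereas in (\ref{eq:pert}) all eight blocks converge. So the theorem is unchanged if neighbourhoods are defined by the right fractions alone, as in the graph topology \cite{vids}, or by the entire DCF.}
\end{remark}

\subsection{Structure of the stabilizing compensators}
For completeness we deduce \cite[Corollary 2]{bsb}, by the standard computation behind the Youla--Ku\v{c}era parametrization \cite{vids}.

\begin{cor}\emph{
Let $T$ and $T_c$ be as in Theorem \ref{thm:main}. Then $T_c$ stabilizes $T$ iff
\begin{equation}\label{eq:youla}
T_c=(X_l-QD_l)^{-1}(Y_l+QN_l)=(Y_r+N_rQ)(X_r-D_rQ)^{-1}
\end{equation}
for some $Q$ in $M(\stabS)$ with $X_l-QD_l$ and $X_r-D_rQ$ nonsingular at infinity. In that case $\hat T=N_r(Y_l+QN_l)$.}
\end{cor}

\begin{proof}
For stable $Q$ the matrices
\begin{equation}\label{eq:Q}
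\mat{I&-Q\\0&I}V^{-1}=\mat{X_l-QD_l&Y_l+QN_l\\ D_l&-N_l},\quad
V\mat{I&Q\\0&I}=\mat{N_r&Y_r+N_rQ\\ D_r&-(X_r-D_rQ)}
\end{equation}
are stable and mutually inverse. If $T_c$ has the stated form, they are a DCF (\ref{eq:U}) of $T_c$ satisfying (\ref{eq:main}). Conversely, suppose (\ref{eq:main}) holds. Its left factor multiplied by $V$ is $\left[\begin{smallmatrix}I&-Q\\0&I\end{smallmatrix}\right]$ with $Q=N_{cl}X_r-D_{cl}Y_r$. So its two factors are the matrices (\ref{eq:Q}), which gives (\ref{eq:youla}). The expression for $\hat T$ is (\ref{eq:That}) with $\Delta_r=I$.
\end{proof}

Because $T_c$ is required to have a proper inverse, only those $Q$ occur for which $Y_l+QN_l$ is nonsingular at infinity as well.

\section{Two port network example}
When $T$ and $T_c$ are stable we may take all denominators and all $Y$ blocks equal to $I$, and all $X$ blocks equal to $0$. Then $\Delta_r=T+T_c$ and $\Gamma=-I$, and the perturbation (\ref{eq:pert}) is
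\[
\tilde T=(T+T_c)_\eps-T_c .
\]

Consider a transconductance stage with both ports voltage fed. Its input is a unit resistor in series with a unit capacitor, with admittance $p=s/(s+1)$. Its output is a unit conductance in parallel with a current source equal to $g$ times the input voltage. Let the compensator be the same circuit without the controlled source. Then
\[
T=\mat{p&0\\ g&1},\qquad T_c=\mat{p&0\\0&1},\qquad \hat T=\mat{p/2&0\\ g/4&1/2}.
\]
The nominal interconnection is BSBR stable, but $\det\Delta_r=4p$ vanishes at $s=0$. This zero corresponds to charge trapped between the two capacitors. It stays at the origin for all positive values of the resistors and capacitors and all $g$, so varying the element values does not move it.

The perturbation (\ref{eq:pert}) replaces the entry $p$ of $T$ by $2p_\eps-p$. For $0<\eps<1$ we get
\[
\|\tilde T-T\|=\frac{2\eps}{1-\eps},\qquad
(\tilde T^{-1}+T_c^{-1})^{-1}=\mat{p-p^2/(2p_\eps)&0\\ gp/(4p_\eps)&1/2}.
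\]
Since $p_\eps(\eps)=0$ and $p(\eps)\ne0$, the perturbed interconnection has a pole at $s=\eps$. Hence $T_c$ does not stabilize $T$. The example also shows that stabilization in Theorem \ref{thm:main} cannot be weakened to BSBR stability of the nominal interconnection.

\section{Conclusion}
We have proved the stabilization theorem of \cite{bsb} in its original setting of proper hybrid matrices with proper inverses and neighbourhoods defined by coprime fractions. The proof rests on the affine formula (\ref{eq:affine}) and the translation (\ref{eq:pert}). It also answers the question of the introduction. If the nominal interconnection exists but no DCF of the compensator satisfies (\ref{eq:main}), then the family (\ref{eq:pert}) contains networks arbitrarily close to the given one whose interconnection with the compensator is unstable at the ports.

\end{document}
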